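# When Does the Yarowsky Algorithm Stop?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Yarowsky algorithm [15] learns from a few labeled examples and many unlabeled ones. It alternates between training a classifier and relabeling the data, and it stops when an iteration leaves the labels unchanged.

The main theorem of Abney [1, theorem 1] concerns a modified algorithm, Y-1, in which the labeling threshold is fixed at chance level and no label is ever withdrawn. If the base learner improves the fit whenever it can, then Y-1 decreases the negative log likelihood $H$ until it reaches a critical point. Abney applies this to a base learner called DL-EM. The theorem does not say whether the algorithm stops, or how long it takes.

To our knowledge, later work has left both questions open. Haffari and Sarkar [5] and Whitney and Sarkar [14] give objective functions for further variants. The polynomial iteration bound in [5] is for a majority-vote algorithm, whose objective is a cut size rather than a likelihood. An objective that accommodates an arbitrary threshold is known from self-paced learning and self-training [8, 16], and cluster points of self-paced learning with continuous weights are known to be critical [10]. When training is exact, one can argue that there are only finitely many labelings, as for classification EM [3], but this gives an exponential bound. For $k$-means, exponentially many iterations can indeed be needed [13].

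This paper strengthens the conclusion of Abney's theorem from descent to termination, with a polynomial bound. We use a quantitative form of his hypothesis on the learner, and a class of models that includes his decision lists. The main theorem covers both Y-1 and the *original* outer loop Y-0. For every threshold and any number of labels, the labels change only finitely often, and the likelihood tends to its maximum for the final labeling. For every threshold of at least $1/2$, the labels change only polynomially often. The constant $1/2$ cannot be lowered in this generality. For log-linear models, we obtain a polynomial bound for Y-1 with any number of labels.

We then settle the termination question for DL-EM. With any positive amount of smoothing, it satisfies our hypothesis. Without smoothing, exactly as Abney defines it, Y-1/DL-EM always stops when there are two labels. With three labels it can run forever, and whether it stops is undecidable. Thus Abney's hypothesis has to be strengthened in any general termination theorem.

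## 2 The Generic Algorithm

### 2.1 The Algorithms Y-0 and Y-1

Let $X$ be a set of $n$ examples, and let the labels be $1,\dots,L$, with $L\ge2$. A labeling $Y$ gives each example a label or the value $\emptyset$. A classifier has parameters $\theta$ in a compact convex polytope $\Theta$, and gives label $j$ probability $\pi_x(j;\theta)$ on example $x$. We write $\mathrm{face}(\theta)$ for the smallest face of $\Theta$ containing $\theta$. Logarithms are natural.

Table 1 gives the algorithms. The set of examples labeled by $Y^{(t)}$ is $\Lambda_t$. In Y-0 the threshold $\zeta\in(0,1)$ is arbitrary, and in Y-1 it is $1/L$.

> (1) Start from $Y^{(0)}$ and $\theta^{(0)}$.
>
> (2) For $t=0,1,\dots$
>
> (2.1) The base learner computes $\theta^{(t+1)}$ from $Y^{(t)}$ and $\theta^{(t)}$.
>
> (2.2) For each $x$, let $\hat y$ be the first label maximizing $\pi_x(\cdot\,;\theta^{(t+1)})$. Put $Y^{(t+1)}_x=\hat y$ if its probability exceeds $\zeta$ or, in Y-1 only, if $x\in\Lambda_t$. Otherwise put $Y_x^{(t+1)}=\emptyset$.
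>
> (2.3) Stop if $Y^{(t+1)}=Y^{(t)}$.

Table 1: The outer loops Y-0 and Y-1

The *run* is the infinite sequence obtained by ignoring step (2.3). There is a *change* at time $t$ if $Y^{(t)}\ne Y^{(t-1)}$. We bound the number of changes in the whole run. If there are at most $T$, then in particular the algorithm stops within $T+1$ iterations.

A model is *linear* if every $\pi_x(j;\theta)$ is affine in $\theta$. It has *granularity* $m$, a positive integer, if all these probabilities are multiples of $1/m$ at the vertices of $\Theta$. Weighted votes over any finite set of deterministic classifiers have granularity 1. Abney's decision lists with $m$ features per example (section 3.1) have granularity $m$.

### 2.2 The Objective Function

Put $\pi_x(\emptyset;\theta)=\zeta$ and define

$$H(Y,\theta)=\sum_x\log\frac1{\pi_x(Y_x;\theta)}+\Omega(\theta).$$

This is the thresholded objective of [8, 16]. The optional penalty $\Omega:\Theta\to[0,\infty]$ is convex, continuous, and differentiable where finite. If seed labels are to be held fixed, as in [5], we remove the seeds from $X$ and include their terms in $\Omega$.

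For Y-1 with $\Omega=0$ and $t\ge1$, the value $H(Y^{(t)},\theta^{(t)})$ is exactly Abney's $H$, because an example left unlabeled has a uniform prediction.

The gains from training and from labeling are

$$\delta_t=H(Y^{(t)},\theta^{(t)})-H(Y^{(t)},\theta^{(t+1)}),\qquad g_t=H(Y^{(t-1)},\theta^{(t)})-H(Y^{(t)},\theta^{(t)}).$$

In both algorithms, $Y^{(t)}_x$ maximizes $\pi_x(\cdot\,;\theta^{(t)})$ over $\{\emptyset,1,\dots,L\}$ for $t\geq1$. Hence each example contributes nonnegatively to $g_t$. We call a change *strict* if $g_t>0$. In a change that is not strict, every example that moves goes to an earlier value in the order $\emptyset,1,\dots,L$.

We write $H_1=H(Y^{(1)},\theta^{(1)})$ and assume that it is finite. Note that $H_1\le n\log(1/\zeta)+\Omega(\theta^{(1)})$.

### 2.3 Steady Base Learners

Taking gradients with respect to $\theta$, define

$$S(Y,\theta)=\max_{v\in\Theta}\nabla H(Y,\theta)\cdot(\theta-v),\qquad A(Y,\theta)=\max_{v\in\mathrm{face}(\theta)}\nabla H(Y,\theta)\cdot(v-\theta).$$

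These are the forward and away gaps familiar from Frank–Wolfe methods [9]. Both are nonnegative, and both vanish when $\theta$ minimizes $H(Y,\cdot)$. When $H(Y,\cdot)$ is convex, as it is for all our models, $H(Y,\theta)$ exceeds the minimum by at most $S(Y,\theta)$.

For $\kappa\ge1$, we call the base learner *$\kappa$-steady* if, for every $t\ge1$,

$$\delta_t\ \ge\ \frac1\kappa\,\min\Big\{1,\ \max\big(S(Y^{(t)},\theta^{(t)}),\,A(Y^{(t)},\theta^{(t+1)})\big)\Big\}^2. \tag{1}$$

Abney assumes that the learner gains nothing only at an optimum. Condition (1) says that it gains little only when the optimality conditions nearly hold. Conditions of this kind are common in the analysis of descent methods [2]. We verify (1) below for exact maximum likelihood and for a single step of smoothed DL-EM.

**Theorem 1** *Run Y-0 or Y-1 with a linear model and a $\kappa$-steady base learner. Then $H$ is non-increasing from time 1 on, and the following hold.*

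*(a) For every $\zeta$ and $L$, there are finitely many changes. If $Y$ is the final labeling, then $H(Y,\theta^{(t)})\to\min_\theta H(Y,\theta)$.*

*(b) If $\zeta\ge1/2$ and the model has granularity $m$, the number of changes is at most*

$$(n+1)(18\kappa N^2H_1+1),$$

*where $N=2mn$. If $\zeta$ is rational with denominator $q$, one may instead take $N=mq$.*

The difficulty is that the labeling gain $g_t$ can be arbitrarily small. We show that a relabeling with a small gain must nevertheless disturb the gradient, which forces the learner to make progress. Har-Peled and Sadri [6] use a related principle for $k$-means, where reassignment forces centers to move. Here we must also deal with cancellation among simultaneous relabelings, and with the boundary of $\Theta$. We need one lemma.

**Lemma 1** *For $t\ge2$ and $v\in\mathrm{face}(\theta^{(t)})$, let*

$$Q_t(v)=\big[\nabla H(Y^{(t-1)},\theta^{(t)})-\nabla H(Y^{(t)},\theta^{(t)})\big]\cdot(v-\theta^{(t)}).$$

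*If the learner is $\kappa$-steady, then $g_t\to0$ and $\max_vQ_t(v)\to0$. Moreover, for any $N\ge1$, at most $18\kappa N^2H_1$ times $t\ge2$ satisfy*

$$\max_vQ_t(v)+e^{g_t}-1\ \ge\ 1/N. \tag{2}$$

**Proof.** By the definitions,

$$0\le\max_vQ_t(v)\le A(Y^{(t-1)},\theta^{(t)})+S(Y^{(t)},\theta^{(t)}).$$

All gains are nonnegative and $H\ge0$, so $\sum_{t\ge2}(\delta_{t-1}+\delta_t+g_t)\le2H_1$. With (1), this gives the two limits.

If (2) holds, then one of the two gaps, or $e^{g_t}-1$, is at least $1/(3N)$. In the last case $g_t\ge1/(4N)$. In every case $\delta_{t-1}+\delta_t+g_t\ge1/(9\kappa N^2)$, and the count follows. □

**Proof of theorem 1.** Monotonicity holds because all gains are nonnegative. In a linear model,

$$Q_t(v)=\sum_x\left[\frac{\pi_x(Y^{(t)}_x;v)}{\pi_x(Y^{(t)}_x;\theta^{(t)})}-\frac{\pi_x(Y^{(t-1)}_x;v)}{\pi_x(Y^{(t-1)}_x;\theta^{(t)})}\right]. \tag{3}$$

(a) Suppose there are infinitely many strict changes. Choose a subsequence of them along which the old labeling $Y$, the new labeling $Y'$ and $\mathrm{face}(\theta^{(t)})$ are constant, and $\theta^{(t)}$ converges. Since $g_t\to0$, the two denominators for $x$ in (3) have a common limit $p_x\ge\zeta$.

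Let $v$ be the first parameter vector of the subsequence. It lies in the common face, and along the subsequence

$$Q_t(v)\ \to\ \sum_x\frac{\pi_x(Y'_x;v)-\pi_x(Y_x;v)}{p_x}.$$

This limit is positive, because $v$ itself produced a strict change from $Y$ to $Y'$. That contradicts lemma 1.

After the last strict change, examples move only to earlier values, so the changes are finite in number. Finally, $\delta_t\to0$ gives $S(Y^{(t)},\theta^{(t)})\to0$, which proves the claim about the minimum.

(b) Consider a change at time $t\ge2$, and the affine function

$$M(v)=\sum_x\big[\pi_x(Y^{(t)}_x;v)-\pi_x(Y^{(t-1)}_x;v)\big].$$

Let $M_t$ be its maximum on $\mathrm{face}(\theta^{(t)})$. Then $M_t\ge M(\theta^{(t)})\ge0$, and $M_t>0$ if the change is strict. The maximum is attained at a vertex of $\Theta$, so

$$M_t=\frac{i_t}m-k_t\zeta,\qquad i_t\in\mathbb Z,\quad k_t=|\Lambda_t|-|\Lambda_{t-1}|. \tag{4}$$

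Suppose $x$ moves from $a$ to $b$. At $\theta^{(t)}$ we have $\pi_x(a)\le\zeta\le\pi_x(b)$. This is clear if $a$ or $b$ is $\emptyset$. If both are labels, it follows from $\pi_x(b)\ge\zeta\ge1/2$.

For the examples that move, write $\pi_x(a)=\zeta e^{-\alpha_x}$ and $\pi_x(b)=\zeta e^{\beta_x}$. Then $\alpha_x,\beta_x\ge0$ and $\sum_x(\alpha_x+\beta_x)=g_t$. The numerators in (3) lie in $[0,1]$, so

$$\zeta Q_t(v)\ \ge\ M(v)-\sum_x\big[(1-e^{-\beta_x})+(e^{\alpha_x}-1)\big]\ \ge\ M(v)-(e^{g_t}-1).$$

The last step uses $1-e^{-\beta}\le e^\beta-1$ and the superadditivity of $e^u-1$ for $u\ge0$.

Call the change *large* if $M_t\ge1/N$, and *small* otherwise. A large change satisfies (2), so there are at most $18\kappa N^2H_1$ of them. Allowing for a change at time 1, it remains to show that at most $n$ small changes can occur without a large one between them.

Suppose $N=mq$. By (4), a small change has $M_t=0$, so it is not strict. In Y-0, an assigned label has probability above $\zeta\ge1/2$ and is the unique maximizer. A non-strict change therefore only withdraws labels. In Y-1 we have $L=2$, and a non-strict change only replaces label 2 by label 1. Either can happen at most $n$ times in succession. This also covers Y-1 with $N=2mn$, since there $q=2$.

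Finally, consider Y-0 with $N=2mn$. A change with $k_t\ge0$ gives some example a new label, so it is strict. By (4), a small change therefore has $k_t\ne0$. If two small changes had $k_t>0>k_s$, then

$$0<|k_s|M_t+k_tM_s<\frac{2n}N=\frac1m .$$

But the middle expression is a multiple of $1/m$, since $\zeta$ cancels. Thus all small changes move $|\Lambda_t|$ strictly in the same direction, and at most $n$ occur in succession. □

### 2.4 Exact Learners and Log-Linear Models

A learner is *exact* if $\theta^{(t+1)}$ minimizes $H(Y^{(t)},\cdot)$.

**Lemma 2** *Let $c\ge2$. Suppose that, for every $v\in\Theta$, the function $\lambda\mapsto H(Y^{(t)},\theta^{(t)}+\lambda(v-\theta^{(t)}))$ has second derivative at most $c$ on $[0,1/2]$. Then an exact training step at time $t$ satisfies (1) with $\kappa=2c$.*

**Proof.** The away gap at $\theta^{(t+1)}$ is zero. Let $\sigma=\min\{1,S(Y^{(t)},\theta^{(t)})\}$, and let $v$ attain the forward gap. The step $\lambda=\sigma/c$ gains at least $\sigma^2/(2c)$, and exact minimization gains no less. □

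In a linear model, $\pi_x(Y^{(t)}_x)$ stays at least $\zeta/2$ on these half-segments when $t\geq1$. For $\Omega=0$ we may therefore take $c=4n/\zeta^2$.

**Corollary 1** *Take a linear model of granularity $m$, an exact learner, $\Omega=0$, and a threshold $\zeta\ge1/2$ with denominator $q$. Then the algorithm stops within $O(m^2q^2n^3)$ iterations, independently of the number of labels and of the dimension of $\Theta$.*

The bound remains polynomial with fixed seeds, counted in $n$. Optimality of $\theta^{(t)}$ gives $\pi_x(Y_x;v)/\pi_x(Y_x;\theta^{(t)})\le n$ for each seed, so each seed adds at most $4n^2$ to $c$.

A model is *log-linear of granularity $m$* if $\pi_x(j;\theta)\propto\exp s_x(j;\theta)$, where the scores $s_x(j;\cdot)$ are affine and are multiples of $1/m$ at the vertices. Logistic regression with binary features and weights in an integer box has granularity 1. If all scores lie in $[-B,B]$, with $B\ge1$, lemma 2 applies for $\Omega=0$ with $c=4B^2n$, since the second derivative is a sum of variances of score differences.

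**Theorem 2** *For any $L$, algorithm Y-1 with a log-linear model of granularity $m$ and a $\kappa$-steady learner makes at most $nL(18\kappa m^2H_1+n+1)$ changes.*

**Proof.** At most $n$ changes enlarge $\Lambda_t$. At any other change with $t\ge2$, the normalizing constants cancel in

$$M(v)=H(Y^{(t-1)},v)-H(Y^{(t)},v)=\sum_{x\in\Lambda_t}\big[s_x(Y_x^{(t)};v)-s_x(Y_x^{(t-1)};v)\big].$$

The last expression is affine, so $Q_t(v)=M(v)-g_t$. If the change is strict, some vertex of $\mathrm{face}(\theta^{(t)})$ has $M(v)>0$, and hence $M(v)\ge1/m$. Then (2) holds with $N=m$. Counting time 1, we have accounted for at most $18\kappa m^2H_1+n+1$ times. Each is followed by at most $n(L-1)$ successive non-strict changes. □

### 2.5 Thresholds Below One Half

**Theorem 3** *Let $L=3$, and take Y-1, or Y-0 with any fixed $\zeta<1/2$. For every $n\ge2$ there are a linear model, a penalty and a $\kappa$-steady learner, with $m$, $\kappa$ and $H_1$ all $O(n)$, for which the first $2^{n-1}$ iterations all change the labeling.*

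**Proof.** Fix an integer $R\ge3$ with $R/(2R+2)>\zeta$, and put $k=n-1$. With $e_0,\dots,e_k$ the standard basis of $\mathbb R^n$, define

$$d_i=e_i-Re_{i-1},\quad p_i^*=\frac1{2(1+R^{-i})}\quad(1\le i\le k),\qquad d_0=e_0-\sum_{i\ge1}d_i,\quad p_0^*=\frac12 .$$

Telescoping gives $\sum_id_i/p_i^*=2R^{-k}e_k$. The $d_i$ form a basis, so some $u$ has $d_i\cdot u=1$ for all $i$.

Let $m=6n(R+1)$ and $\theta=(p,z,y)\in[\frac13,\frac12]^n\times[-1,1]^n\times[0,1]$. For examples $i=0,\dots,k$, put

$$\pi_i=\Big(p_i+\frac{d_i\cdot z}m,\ p_i-\frac{d_i\cdot z}m,\ 1-2p_i\Big),\qquad\Omega=\sum_i\frac{p_i}{p_i^*}+y^4 .$$

Since $\|d_i\|_1\le m/6$, this is a linear model of granularity $m$.

Start with all labels equal to 1. For $1\le t\le2^k$, the learner outputs $\theta^{(t)}=(p^*,(-1)^t\eta u,t^{-1/2})$, and afterwards it is exact. Since $p_i^*>\max(\zeta,1/3)$, for small $\eta>0$ every example alternates between labels 1 and 2. Also $H_1=O(n)$.

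We check (1) for $1\le t<2^k$. In the limit $\eta=0$, the gradient is $(0,\pm2R^{-k}e_k/m,4y^3)$. Both gaps, even when maximized over all of $\Theta$, are then at most $R^{-k}+4t^{-3/2}\le5t^{-3/2}$. The gain is $t^{-2}-(t+1)^{-2}\ge\frac34t^{-3}$. Thus (1) holds strictly with $\kappa=50$, and by continuity it holds for small $\eta$. For the later steps, lemma 2 applies with $c=4n/\zeta^2+12$. □

## 3 The Specific Algorithm

### 3.1 The Base Learner DL-EM

Each example $x$ has a set $F_x$ of $m$ features. Let $F=\bigcup_xF_x$, and let $X_f$ be the set of examples with feature $f$. Each feature carries a distribution $\theta_f$ over the labels, and

$$s_x(j)=\sum_{f\in F_x}\theta_{fj},\qquad\pi_x(j;\theta)=s_x(j)/m.$$

Table 2 gives the learner, with a smoothing constant $\epsilon\ge0$. The initial parameters $\theta^{(0)}$ are uniform.

> (1) For each labeled $x$ and each $f\in F_x$, put $\rho_x(f)=\theta_{fY_x}/s_x(Y_x)$.
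>
> (2) Put $C_{fj}=\sum_{x\in X_f,\,Y_x=j}\rho_x(f)$ and $Z_f=\sum_j(C_{fj}+\epsilon)$.
>
> (3) Put $\theta'_{fj}=(C_{fj}+\epsilon)/Z_f$. If $Z_f=0$, put $\theta'_f=\theta_f$.

Table 2: The base learner DL-EM with smoothing constant $\epsilon$

For $\epsilon=0$ this is Abney's DL-EM-Λ. His other version, DL-EM-X, also counts each unlabeled example with weight $1/L$ under every label. The case $\epsilon>0$ adds the kind of smoothing that Yarowsky used.

We take $\Omega=-\epsilon\sum_{f,j}\log\theta_{fj}$, with $\Omega=0$ when $\epsilon=0$. Let $D$ denote Kullback–Leibler divergence, and let primes denote quantities computed from $\theta'$ with the same labels. For each labeled example,

$$\log\frac{s'_x(Y_x)}{s_x(Y_x)}=\sum_f\rho_x(f)\log\frac{\theta'_{fY_x}}{\theta_{fY_x}}+D(\rho_x\|\rho'_x).$$

Summing gives the usual EM identity for the training gain:

$$\delta=\sum_fZ_f\,D(\theta'_f\|\theta_f)+\sum_{x\in\Lambda}D(\rho_x\|\rho'_x). \tag{5}$$

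### 3.2 Smoothed DL-EM

**Theorem 4** *Let $0<\epsilon\le1$, $\eta=\epsilon/(n+L\epsilon)$ and $W=n+|F|L\epsilon$. Then DL-EM is $\kappa$-steady with $\kappa=2W/\eta^2$.*

**Proof.** All parameters in the run are at least $\eta$, and $\sum_fZ_f\le W$. We have $\partial H/\partial\theta_{fj}=-(C_{fj}+\epsilon)/\theta_{fj}=-Z_f\theta'_{fj}/\theta_{fj}$. Hence, for any $v\in\Theta$,

$$\nabla H(Y,\theta)\cdot(\theta-v)=\sum_{f,j}Z_f\Big(\frac{\theta'_{fj}}{\theta_{fj}}-1\Big)v_{fj}\le\frac1\eta\sum_fZ_f\|\theta'_f-\theta_f\|_1\le\frac{\sqrt{2W\delta}}\eta .$$

The last step uses Cauchy–Schwarz, Pinsker's inequality $D(p\|q)\ge\frac12\|p-q\|_1^2$, and (5).

Next, $\sum_{f,j}(C'_{fj}+\epsilon)=\sum_fZ_f=\sum_{f,j}(C_{fj}+\epsilon)v_{fj}/\theta'_{fj}$. In the same way, therefore,

$$\nabla H(Y,\theta')\cdot(v-\theta')=\sum_{f,j}(C_{fj}-C'_{fj})\frac{v_{fj}}{\theta'_{fj}}\le\frac1\eta\sum_{x\in\Lambda}\|\rho_x-\rho'_x\|_1\le\frac{\sqrt{2n\delta}}\eta .$$

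These two bounds give (1). □

**Corollary 2** *Run Y-0 or Y-1 with DL-EM and $0<\epsilon\le1$. The labels become constant, and the parameters converge to the unique minimizer of $H$ for the final labeling. If $\zeta\ge1/2$, the number of changes is polynomial in $n$, $m$, $L$ and $1/\epsilon$. On a given data set, for all but finitely many $\zeta\ge1/2$, the limit is a strict local minimum of $\theta\mapsto\min_YH(Y,\theta)$.*

**Proof.** The penalty is strictly convex, so $H(Y,\cdot)$ has a unique minimizer $\theta(Y)$, which does not depend on $\zeta$. Also $H_1\le n\log(1/\zeta)+\epsilon|F|L\log(1/\eta)$ and $|F|\le nm$. Theorems 1 and 4 now give all but the last claim.

For that, exclude the finitely many thresholds of the form $\pi_x(j;\theta(Y))$. At the limit no label has probability exactly $\zeta$, and at most one label per example exceeds $\zeta$. The final labeling is thus the unique best labeling throughout a neighborhood of the limit. □

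### 3.3 Unsmoothed DL-EM with Two Labels

From now on $\epsilon=0$. The update is multiplicative:

$$\theta'_{fj}=\frac{\theta_{fj}G_{fj}}{Z_f},\qquad G_{fj}=\sum_{x\in X_f,\,Y_x=j}\frac1{s_x(j)}. \tag{6}$$

Labels can now be decided by comparisons among parameters that tend to zero, with a vanishing effect on $H$. For two labels, we control these comparisons with a second monotone quantity, which depends on the ratios of the vanishing parameters.

**Theorem 5** *Let $L=2$. Every run of Y-1/DL-EM-Λ or Y-1/DL-EM-X, with or without fixed seeds, has finitely many changes. The parameters converge, and their limit minimizes $H$ for the final labeling over the face $\Phi$ that equals $\mathrm{face}(\theta^{(t)})$ for all large $t$.*

**Proof.** The set $\Lambda_t$ is eventually constant. From then on, DL-EM-Λ ignores the unlabeled examples, so we delete them, together with the features that occur nowhere else. For DL-EM-X, we double every labeled example and replace each unlabeled one by two examples with fixed labels 1 and 2. This does not alter the updates. The added pairs always have uniform predictions, so at any limit point they contribute nothing to the gradient along $\Theta$.

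It therefore suffices to treat (6) with all examples labeled, some of them with fixed labels. Throughout, $t$ is taken sufficiently large.

*Step 1: the scores converge.* A zero parameter stays zero, so $\mathrm{face}(\theta^{(t)})$ is eventually a constant $\Phi$. Call $f$ *live* if both its parameters stay positive. The other features are constant point masses.

A live feature has $G_{f1},G_{f2}>0$, since otherwise a new zero would appear. So both are at least $1/m$, and $Z_f\ge1/m$. Since $\delta_t\to0$, (5) gives $\theta^{(t+1)}-\theta^{(t)}\to0$. From (6), $\theta'_{f1}-\theta_{f1}=\theta_{f1}\theta_{f2}(G_{f1}-G_{f2})/Z_f$, and $Z_f$ is bounded. Thus

$$\theta_{f1}\theta_{f2}(G_{f1}-G_{f2})\to0. \tag{7}$$

Let $w_x(t)=1/s_x(Y_x)$, evaluated at $(Y^{(t)},\theta^{(t)})$. These numbers are bounded because $H$ is. Also $w(t+1)-w(t)\to0$, since $s_x(Y_x)$ is either the score of a fixed label or the larger of the two scores.

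By (7), at any limit point $(Y,\theta)$ of the run, $\theta$ is stationary for $H(Y,\cdot)$ on $\mathrm{face}(\theta)$, and so minimizes it there. Strict convexity of $-\log$ shows that $Y$ and the face determine the scores $s_x(Y_x)$ at such a minimizer. Hence $w(t)$ has finitely many limit points. Its increments tend to zero, so it converges, say to $w^*$, with every $w_x^*\ge1/m$.

*Step 2: the effect of each half of an iteration.* The *minor label* of $f$ at time $t$ is the label with the smaller parameter, or label 1 in a tie. Let $a_f(t)$ be that parameter. Put $c_f=\sum_{x\in X_f}w_x^*$, and let $P_f(t)$ be the fraction of this sum contributed by examples whose label at time $t$ is the minor label of $f$.

The numbers $P_f(t)$ take only finitely many values, and (7) gives

$$a_f(t)\,\big(P_f(t)-\tfrac12\big)\to0. \tag{8}$$

In particular, the minor label can switch between $t$ and $t+1$ only if $P_f(t)=P_f(t+1)=\frac12$.

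For a live feature, $0<P_f(t)<1$, and

$$r_f(t):=\frac{a_f(t+1)}{a_f(t)}=\frac{P_f(t)}{1-P_f(t)}+o(1). \tag{9}$$

At times when $P_f(t)\ne\frac12$, this follows from (6), since $a_f(t)=o(1)$ by (8). At the other times, both parameters are multiplied by $1+o(1)$.

For the labeling step, evaluate the scores at $\theta^{(t+1)}$ and put

$$E_t=\sum_xw^*_x\big[s_x(Y_x^{(t+1)})-s_x(Y_x^{(t)})\big].$$

Every term is nonnegative and tends to zero. Write $\Delta_f=P_f(t+1)-P_f(t)$. Collecting terms by feature gives

$$E_t=\sum_fc_f\Delta_f\,\big(2a_f(t+1)-1\big).$$

By (8) and $a_f(t+1)-a_f(t)\to0$, we have $\Delta_fa_f(t+1)\to0$. So $\sum_fc_f\Delta_f\to0$. This sum takes finitely many values, so it is eventually zero. Therefore

$$\sum_fc_f\,a_f(t+1)\,\Delta_f=\tfrac12E_t\ \ge\ 0. \tag{10}$$

*Step 3: a second monotone quantity.* Let $U$ be the set of live features for which $P_f(t)$ is not eventually constant. Suppose that $U$ is nonempty. For $f\in U$, define

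$$\mu_f(t)=\frac{c_fa_f(t)}{\sum_{g\in U}c_ga_g(t)},\qquad p_t=\sum_{f\in U}\mu_f(t)P_f(t),\qquad\bar r_t=\sum_{f\in U}\mu_f(t)r_f(t).$$

Then $\mu_f(t+1)=\mu_f(t)r_f(t)/\bar r_t$. Only features in $U$ contribute to (10), so $p_{t+1}\ge\sum_f\mu_f(t+1)P_f(t)$. Hence, with the right side evaluated at time $t$,

$$p_{t+1}-p_t\ \ge\ \frac1{2\bar r_t}\sum_{f,g\in U}\mu_f\mu_g\,(r_f-r_g)(P_f-P_g).$$

The right side is the covariance term of the selection equation in population genetics [12].

The function $P/(1-P)$ is strictly increasing, and the $P_f$ take finitely many values. By (9), the products $(r_f-r_g)(P_f-P_g)$ with $P_f\ne P_g$ are therefore bounded below by a positive constant. Also $\bar r_t$ is bounded.

Let $f_t$ be a feature of greatest mass, so that $\mu_{f_t}(t)\ge1/|U|$. Let $b_t$ be the total mass of the features $g$ with $P_g(t)\ne P_{f_t}(t)$. For some constant $\gamma\in(0,1)$,

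$$p_{t+1}-p_t\ge\gamma b_t,\qquad|P_{f_t}(t)-p_t|\le b_t .$$

Thus $p_t$ increases to a limit $p^*$, and $b_t\to0$. By finiteness again, $P_{f_t}(t)=p^*$ eventually. It follows that $p^*-p_{t+1}\le(1-\gamma)(p^*-p_t)$ and that $b_t\le(p^*-p_t)/\gamma$. So, for a constant $B$,

$$P_f(t)\ne p^*\quad\Longrightarrow\quad\mu_f(t)\le B(1-\gamma)^t. \tag{11}$$

On the other hand, $\bar r_t\to p^*/(1-p^*)>0$, so (9) gives

$$P_f(t)=p^*\quad\Longrightarrow\quad\mu_f(t+1)\ge(1-\gamma)\mu_f(t). \tag{12}$$

Choose a large $T$ with $B(1-\gamma)^T<1/|U|$, and let $f=f_T$. By induction from (11) and (12), we have $\mu_f(t)>B(1-\gamma)^t$ and $P_f(t)=p^*$ for all $t\ge T$. This contradicts $f\in U$.

Hence $U$ is empty, and by (10) $E_t=0$ eventually. All later changes are non-strict, so they are finite in number.

*Step 4: the parameters converge.* Once the labels are fixed, the argument of Csiszár and Tusnády [4] applies, and we include it for completeness. Let $\theta^*$ minimize $H(Y,\cdot)$ on $\Phi$, and let $K_t=\sum_xD(\rho^*_x\|\rho^{(t)}_x)$, which is finite. Write $j=Y_x$, and sum over terms with $\theta^*_{fj}>0$. Using $u\log(u/v)\ge u-v$,

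$$\begin{aligned}K_t-K_{t+1}-\big[H(Y,\theta^{(t+1)})-H(Y,\theta^*)\big]&=\sum_{x,f}\rho^*_x(f)\log\frac{\rho^*_x(f)\,\theta^{(t+1)}_{fj}}{\rho_x^{(t)}(f)\,\theta^*_{fj}}\\&\ge|\Lambda|-\sum_{f,j}\theta^*_{fj}\frac{C_{fj}}{\theta^{(t+1)}_{fj}}=|\Lambda|-\sum_fZ_f=0.\end{aligned}$$

So $K_t$ is non-increasing, and $H(Y,\theta^{(t)})$ tends to the minimum on $\Phi$. We may therefore take $\theta^*$ to be a limit point of the run. Then $K_t\to0$, so $\rho^{(t)}$ converges. Since $Z_f\ge1/m$ for live features, $\theta^{(t)}$ converges as well. □

### 3.4 Unsmoothed DL-EM with Three Labels

The preceding proof depends on the fact that an example lost by one label is gained by the other. With a third label, the numerator and denominator of the growth rate in (9) can be controlled separately. This is enough to simulate a computer.

**Theorem 6** *Let $L=3$ and $m=17$. Given a data set and a seed labeling, it is undecidable whether Y-1/DL-EM-Λ, started from uniform parameters and run in exact arithmetic, stops. In particular, there are data sets on which it changes the labeling and strictly decreases $H$ at every iteration, forever.*

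**Proof.** A two-counter machine has finitely many states, one of which is a halt state. Each other state either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. It is undecidable whether such a machine halts when started with zero counters [11].

We regard the two branches of a test as separate *transitions*, and give the halt state a transition that does nothing. By keeping two alternating copies of the other states, we may assume that every other transition changes the state. We store counters as exponents, as is usual in simulations by piecewise affine maps [7].

*Encoding.* There is one *register* for each state $q$, one for each counter $b$, and a reference register $z$. A configuration is encoded by a vector $\xi$:

- $\xi_z=1$;
- $\xi_q=1$ for the current state, and $\xi_q=1/8$ for the other states;
- $\xi_b=8^{-\nu}$ if counter $b$ holds $\nu$.

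Each transition $\tau$ from state $q$ has a linear *guard* $\ell_\tau$:

| Transition | Guard $\ell_\tau(\xi)$ |
|---|---|
| increment or halt | $4\xi_q-2\xi_z$ |
| counter $b$ is zero | $4\xi_q+4\xi_b-6\xi_z$ |
| counter $b$ is nonzero | $4\xi_q-4\xi_b-2\xi_z$ |

The enabled transition has $\ell_\tau(\xi)\ge3/2$, and every other has $\ell_\tau(\xi)\le-3/2$. Executing $\tau$ multiplies each $\xi_r$ by a constant $\lambda_{\tau r}\in\{1/8,1,8\}$.

*Features.* For each label $j$ there are 16 *pure* features, with *main label* $j$. They will put all their mass on $j$.

There is also a feature $(r,j,k,i)$ for each register $r$, each ordered pair of distinct labels $j,k$, and each $i\in\mathbb Z/6\mathbb Z$. It will put mass $1-a_r$ on its main label $j$, mass $a_r$ on its minor label $k$, and none on the third label. The small number $a_r$ will depend only on $r$ and the time.

*Examples.* For each register feature $f$, a *main anchor* consists of $f$ and the 16 pure features of its main label. A *minor anchor* consists of $f$ and the 16 pure features of its minor label.

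For each transition $\tau$ and register feature $f=(r,l,j,i)$, with $k$ the remaining label, there is a *gate* with *target* $f$. It contains:

- the feature $f$;
- for each register $r'$ with coefficient $e>0$ in $\ell_\tau$, the features $(r',k,l,i+1),\dots,(r',k,l,i+e)$;
- for each register $r'$ with coefficient $e<0$, the features $(r',j,l,i+1),\dots,(r',j,l,i+|e|)$;
- enough pure features to make exactly eight features with main label $j$ and eight with main label $k$.

Every example has 17 features. When all $a_r$ are small, the scores of a gate for $j$ and $k$ are near 8, its score for $l$ is near 1, and

$$s(j)-s(k)=\ell_\tau(a)+a_r. \tag{13}$$

We say the gate is *on* when labeled $j$ and *off* when labeled $k$. The *intended labeling for $\tau$* turns on the gates of $\tau$, turns off all other gates, and gives each anchor the label of its pure features.

*Multiplicities.* We will choose positive rationals $\beta$ and $\omega_{\tau r}$, and an integer $K$. Each feature of register $r$ gets $17K\cdot16/\beta$ main anchors, $16K$ minor anchors, and $8K\omega_{\tau r}$ copies of its gate for each $\tau$.

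Compute the sums $G$ of (6) for a feature of register $r$, at $a=0$, under the intended labeling for $\tau$. The feature meets its minor label only in its minor anchors and in the gates of $\tau$ whose target it is. It meets its main label only in its main anchors and in gates where it is not the target. Thus

$$G_{\rm minor}=K(1+\omega_{\tau r}),\qquad G_{\rm main}=K\big(16/\beta+(B\omega)_{\tau r}\big),\qquad(B\omega)_{\tau r}=\sum_{\tau'}\alpha_{\tau\tau'r}\sum_{r'}\omega_{\tau'r'}.$$

Here, with $e$ the coefficient of $r$ in $\ell_{\tau'}$, we have $\alpha_{\tau\tau'r}=|e|$ if $\tau'=\tau$ and $e<0$, or if $\tau'\ne\tau$ and $e>0$. Otherwise $\alpha_{\tau\tau'r}=0$.

We want $G_{\rm minor}/G_{\rm main}=\beta\lambda_{\tau r}$. This is the linear system

$$\omega_{\tau r}=(16\lambda_{\tau r}-1)+\beta\lambda_{\tau r}(B\omega)_{\tau r}.$$

Its constant terms are at least 1, and the matrix $B$ is nonnegative. For a small enough rational $\beta\le1/2$, the right side is a contraction, so the system has a positive rational solution. Put $\eta=10^{-4}$, and choose $K\ge8/\eta$ so that all multiplicities are integers.

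*Seeds.* Let $\xi^{(t)}$ encode the configuration after $t-1$ machine steps. For each feature of register $r$, take as seeds $8/\eta$ of its main anchors and $8\xi_r^{(1)}$ of its minor anchors, with their intended labels. All other examples start unlabeled.

From uniform parameters, the first training step sets each $\theta_f$ to the label frequencies among the seeds containing $f$. So the parameters have the form described above, with $a_r/(1-a_r)=\eta\,\xi^{(1)}_r$. Zero parameters remain zero. Under an intended labeling, all features of a register receive the same update, by symmetry in the labels and in $i$.

*Simulation.* We show by induction that, at time $t\ge1$,

$$\frac{a_r}{1-a_r}=\eta\beta^{t-1}\xi_r^{(t)}e^{u_r},\qquad|u_r|\le6\eta\sum_{s=1}^{t-1}\beta^{s-1}\le12\eta. \tag{14}$$

Assume (14) at time $t$. Then each $a_r$ is within a factor $1\pm\frac1{40}$ of $\eta\beta^{t-1}\xi^{(t)}_r$. The absolute coefficients in (13) sum to at most 15, and all entries of $\xi^{(t)}$ are at most 1. After division by $\eta\beta^{t-1}$, (13) is therefore within $3/8$ of $\ell_\tau(\xi^{(t)})+\xi_r^{(t)}$. This last quantity is at least $3/2$ for the enabled transition and at most $-1/2$ for the others. All winning probabilities exceed $1/3$. So $Y^{(t)}$ is the intended labeling for the enabled transition $\tau$.

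Every $a_r$ is at most $h=2\eta\beta^{t-1}$. Each winning score is therefore within a factor $1\pm h$ of its value at $a=0$, which is 8, 16 or 17. By (6), the odds $a_r/(1-a_r)$ are multiplied by $\beta\lambda_{\tau r}e^u$, where

$$|u|\le\log\frac{1+h}{1-h}\le3h=6\eta\beta^{t-1}.$$

This proves (14) at time $t+1$.

We have $Y^{(1)}\ne Y^{(0)}$. For $t\ge1$, $Y^{(t+1)}=Y^{(t)}$ holds exactly when the same transition is enabled twice in succession, that is, when the machine has halted. So the algorithm stops if and only if the machine halts. The parameters change in every iteration, so $H$ strictly decreases, by (5). The seeds never change label, so the result also holds with fixed seeds. □

## 4 Conclusion

Descent in $H$ does not by itself make the Yarowsky algorithm stop. For Y-1/DL-EM, the case to which Abney applied his theorem, termination is guaranteed with two labels and, for DL-EM-Λ, undecidable with three. A quantitative descent condition restores termination for all linear models, all thresholds and any number of labels, with no modification of the original outer loop. For thresholds of at least $1/2$, it gives a polynomial bound. Exact maximum likelihood satisfies the condition, and so does DL-EM with smoothing.

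Two questions remain open. Theorem 5 gives no bound on the number of iterations. And the learner in theorem 3 is contrived, so we do not know whether exact or smoothed learners for decision lists can take exponentially many iterations at thresholds below $1/2$.
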